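# On the Cyclically and Properly Quasimonotone Parts of a Quasimonotone Operator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** It is shown that a quasimonotone operator on $R^d$, $d\ge3$, whose graph has $N$ elements contains a cyclically quasimonotone part with at least $\kappa_dN^{\alpha_d}$ elements. Here $\kappa_d>0$ depends only on $d$, and $\alpha_d$ is of order $d^{-2/3}(\ln d)^{-1/3}$. Known results on semialgebraic relations give an exponent of order $1/d$.

The new exponent is optimal up to a factor $O((\ln d)^{1/3})$. No exponent of order larger than $d^{-2/3}$ is possible, even for strongly monotone operators. The same limit applies to the properly quasimonotone parts of pseudomonotone operators. In $R^3$ there is a pseudomonotone operator, with compact nonconvex domain, which is not a countable union of properly quasimonotone operators.

## 1. Introduction

Daniilidis and Hadjisavvas [4] introduced cyclic quasimonotonicity and proper quasimonotonicity. They proved that the first property implies the second, that the second implies quasimonotonicity, and that the three coincide on the real line. Two planar examples separate them: a strongly monotone operator which is not cyclically quasimonotone [4, Example 3.5], and a quasimonotone operator which is not properly quasimonotone [4, Example 4.3]. They nevertheless suggested that proper quasimonotonicity is only slightly more restrictive than quasimonotonicity, and might take its place in applications.

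We ask how much of the converse implications survives if one may discard part of the graph. In section 2 we fix the notation and recall that, by an argument going back to Rose [12], at least half of a finite graph can be kept in the plane. Thus no planar example can exhibit a large gap.

In higher dimensions, the best earlier bound known to us follows from a theorem of Alon, Pach, Pinchasi, Radoičić and Sharir [1]. Two finite families of vectors in $R^d$ have subfamilies, of proportion $2^{-d-1}$ each, between which the scalar product is always nonnegative or always negative. Iterating, one finds in a quasimonotone operator with $N$ elements a cyclically quasimonotone part whose size is a power of $N$, with exponent of order $1/d$. In section 3 we raise the exponent to order $d^{-2/3}(\ln d)^{-1/3}$. We make many successive splittings, each with a small proportion of wrong signs, and then remove all the errors in one step.

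In section 4 we show that the exponent cannot exceed $O(d^{-2/3})$. The examples are restrictions of affine maps. They apply both to the passage from strong monotonicity to cyclic quasimonotonicity and to the passage from pseudomonotonicity to proper quasimonotonicity.

In demand theory, Gale [7] showed that the weak axiom of revealed preference does not imply the strong one for three goods. The size of the largest consistent part of a data set is the index of Houtman and Maks [8], and the complexity of computing it in fixed dimension is studied in [2]. We close by applying our estimates to this index.

## 2. Parts of a quasimonotone operator

We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the Euclidean scalar product and norm. Constants implied by $O(\cdot)$ are absolute. An operator on $R^d$ is identified with its graph $T\subseteq R^d\times R^d$, and a *part* of $T$ is a subset of the graph. For $p=(x,x^*)$ and $q=(y,y^*)$ we set
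$$A(p,q)=\langle x^*,y-x\rangle ,$$
and we draw an arc $p\to q$ when $A(p,q)>0$. In this notation, the definitions used in [4] read as follows. The operator $T$ is

(i) pseudomonotone, if $A(p,q)\ge0$ implies $A(q,p)\le0$ for all $p,q\in T$;

(ii) quasimonotone, if it contains no cycle $p\to q\to p$;

(iii) cyclically quasimonotone, if it contains no directed cycle;

(iv) properly quasimonotone, if there are no $(x_1,x_1^*),\dots,(x_k,x_k^*)\in T$ and $y\in co\{x_1,\dots,x_k\}$ such that $\langle x_i^*,y-x_i\rangle>0$ for all $i$.

For finite $T$, let $cq(T)$ and $pq(T)$ be the largest cardinalities of a cyclically and of a properly quasimonotone part, respectively. By [4, Proposition 4.4(ii)],
$$cq(T)\le pq(T). \tag{2.1}$$

The next proposition is essentially Rose's theorem [12]. We include a proof because our inequalities differ slightly from his.

**Proposition 2.1.** *Every quasimonotone operator on $R^2$ is the union of two cyclically quasimonotone operators.*

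**Proof:** Divide the graph according to whether the argument of $x^*$ lies in $[0,\pi)$ or in $[\pi,2\pi)$. Elements with $x^*=0$ belong to no cycle and may be put in either part.

Suppose that one part contains a cycle, and let $p_1\to\dots\to p_k\to p_1$ be a shortest one. Then $k\ge3$, and there are no other arcs between these elements. Their second components lie in an open half-plane. After a linear change of coordinates and positive rescalings, we may therefore write $x_i=(a_i,L_i(a_i))$ and
$$A(p_i,p_j)=L_j(a_j)-L_i(a_j),$$
where the $L_i:R\to R$ are affine. At $a_j$, the function $L_{j-1}$ is strictly smaller than all the others. In particular, the slopes are distinct.

If the slope of $L_l$ lies between those of $L_{j-1}$ and $L_j$, then $L_l=\theta L_{j-1}+(1-\theta)L_j-c$ with $0<\theta<1$. Since $L_l$ is somewhere the smallest function, $c>0$. Hence $L_l(a_j)<L_j(a_j)$, which gives an extra arc $p_l\to p_j$. So $L_{j-1}$ and $L_j$ have adjacent slopes for every $j$. This is impossible, because the least slope has only one neighbor. ■

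We shall use two known results.

**Theorem 2.2.** *(i) (Forster [5]) Let $v_1,\dots,v_k\in R^r$, $k\ge r$, be such that any $r$ of them are linearly independent. There is an invertible matrix $Q$ such that the vectors $b_j=Qv_j/\|Qv_j\|$ satisfy $\frac1k\sum_j\langle a,b_j\rangle^2=\frac1r\|a\|^2$ for all $a\in R^r$.*

*(ii) (Hilbert's inequality, see [10]) For any vectors $e_1,\dots,e_s,f_1,\dots,f_s$ of a Euclidean space,*
$$\Big|\sum_{a\ne b}\frac{\langle e_a,f_b\rangle}{b-a}\Big|\le\pi\Big(\sum_a\|e_a\|^2\Big)^{1/2}\Big(\sum_b\|f_b\|^2\Big)^{1/2}.$$

The vector form of (ii) follows from the scalar form by summing over the coordinates and applying the Cauchy-Schwarz inequality.

## 3. Large cyclically quasimonotone parts

This section is devoted to the following theorem.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For each $d\ge3$ there exists $\kappa_d>0$ such that every finite quasimonotone operator $T$ on $R^d$ satisfies*
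$$cq(T)\ge\kappa_d|T|^{\alpha_d},\qquad \alpha_d=\frac{c}{d^{2/3}(\ln d)^{1/3}}.$$

We work with a finite directed graph $V$, without loops or cycles of length two, for which there are vectors $u_p,v_p\in R^r$ such that, whenever $p\ne q$,
$$\langle u_p,v_q\rangle>0\ \text{ if }p\to q,\qquad \langle u_p,v_q\rangle<0\ \text{ otherwise.} \tag{3.1}$$
A finite quasimonotone operator is such a graph with $r=d+1$. Indeed, for $p=(x,x^*)$ take $u_p=(x^*,-\langle x^*,x\rangle-\varepsilon)$ and $v_p=(x,1)$, with $\varepsilon>0$ small.

By adding zero coordinates, we may assume that $r$ exceeds a suitable absolute constant. By a small perturbation, we may then assume that any $r$ of the vectors $v_p$ are linearly independent.

A *rectangle* is a set $X\times Y$, where $X,Y\subseteq V$ are nonempty and disjoint. The *density* of a subrectangle is the proportion of pairs that it retains.

**Definition 3.2.** *A representation of a rectangle $X\times Y$ consists of vectors $a_p$ ($p\in X$) and $b_q$ ($q\in Y$) in the closed unit ball of $R^r$, such that:*

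*(i) for some linear maps $P,Q:R^r\to R^r$, each $a_p$ is a positive multiple of $Pu_p$ and each $b_q$ is a positive multiple of $Qv_q$;*

*(ii) for some $\sigma\in\{-1,1\}$, each entry $M_{pq}=\langle a_p,b_q\rangle$ is a positive multiple of $\sigma\langle u_p,v_q\rangle$.*

*The mean of the representation is the average of its entries.*

Given a representation, add two coordinates so that all $a_p,b_q$ become unit vectors and the entries are unchanged. Draw a standard Gaussian vector, and keep those $p$ and $q$ whose vectors have positive scalar product with it. We call this a *random halving*. A pair $(p,q)$ survives with probability
$$\frac{\pi-\arccos M_{pq}}{2\pi}=\frac14\,w(M_{pq}),\qquad w(t)=1+\frac2\pi\arcsin t. \tag{3.2}$$

The first lemma is the amplification argument of Lovett [9], in the geometric form given by Rothvoß [13].

**Lemma 3.3.** *Let $m,\beta,\delta\in(0,1)$, and suppose that a proportion at least $\beta$ of the entries of a representation are $\ge m$. Set $\theta=\lceil\frac5m\ln\frac2{\beta\delta}\rceil$. Then there is a subrectangle of density at least $\frac\beta24^{-\theta}$ in which a proportion at most $\delta$ of the entries are $<m/2$.*

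**Proof:** Perform $\theta$ independent random halvings. Let $Z$ be the proportion of the original pairs that survive, and $Z'$ the proportion that survive and have entry $<m/2$. By (3.2),
$$EZ\ge\beta\,(w(m)/4)^\theta,\qquad EZ'\le(w(m/2)/4)^\theta .$$
Since $w(m)-w(m/2)\ge m/\pi$ and $w(m/2)\le4/3$, we have $w(m)/w(m/2)\ge1+\frac{3m}{4\pi}\ge e^{m/5}$. Consequently
$$E(Z-Z'/\delta)\ge\tfrac\beta2\,(w(m)/4)^\theta\ge\tfrac\beta2\,4^{-\theta}.$$
Any outcome for which $Z-Z'/\delta$ is at least its expectation gives the required subrectangle. ■

Theorem 2.2(i) supplies entries of order $r^{-1/2}$, which is too small for our purpose. The next lemma increases them. Its first case is a density increment, in the spirit of [14]. In the second case we change the representation instead.

**Lemma 3.4.** *Let $\gamma=10^{-5}$. Suppose that a rectangle has a representation with mean $m$, where $\frac1{10\sqrt r}\le m\le\frac1{40}$. Then some subrectangle, of density $Z>0$, has a representation with mean at least $m+\frac{\gamma}{rZ}$.*

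**Proof:** Let $v$ be the variance of the entries. Assume first that $v\ge\frac1{1600r}$, and perform one random halving. Let $Z$ be the surviving proportion, and let $S$ be the sum of $M_{pq}-m$ over the surviving pairs, divided by $|X||Y|$. Since $w'\ge2/\pi$,
$$ES=\frac1{4|X||Y|}\sum_{p,q}(M_{pq}-m)\big(w(M_{pq})-w(m)\big)\ge\frac v{2\pi}\ge\frac\gamma r .$$
Choose an outcome with $S\ge\gamma/r$. Then $Z>0$, and the new mean is $m+S/Z$.

Assume now that $v<\frac1{1600r}$. Give $X$ and $Y$ their uniform probability measures, and take a singular value decomposition
$$M_{pq}=\sum_i\lambda_i\varphi_i(p)\psi_i(q)$$
with at most $r$ terms, where $\lambda_i>0$ and both systems are orthonormal. The kernel $M-m$ has rank at most $r+1$ and Hilbert-Schmidt norm $\sqrt v$. The triangle inequality for the trace norm gives
$$\sum_i\lambda_i\le m+\sqrt{(r+1)v}\le\tfrac3{40}. \tag{3.3}$$
Set $a_p'=(\sqrt{\lambda_i}\varphi_i(p))_i$ and $b_q'=(\sqrt{\lambda_i}\psi_i(q))_i$, so that $\langle a'_p,b'_q\rangle=M_{pq}$. Since
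$$\lambda_i\varphi_i(p)=\Big\langle a_p,\frac1{|Y|}\sum_q\psi_i(q)b_q\Big\rangle,$$
the vector $a'_p$ is a linear function of $a_p$. Likewise $b'_q$ is a linear function of $b_q$.

The averages of $\|a'_p\|^2$ and of $\|b'_q\|^2$ both equal $\sum_i\lambda_i$. By (3.3), the elements whose new vectors have squared norm at most $3/20$ form a subrectangle of density $Z\ge1/4$. By the Cauchy-Schwarz inequality, the average of $M$ on it is at least $m-2\sqrt v\ge m/2$. Multiplying the new vectors by $\sqrt{20/3}$, we obtain a representation with mean at least $2m$. Finally, $m\ge4\gamma/r\ge\gamma/(rZ)$. ■

From now on we fix
$$h=\lfloor r^{1/3}(\ln r)^{2/3}\rfloor,\qquad \eta=\sqrt{h/r},\qquad\delta=2^{-7h}. \tag{3.4}$$
Since $r$ is large, $h\ge(\ln r)^2$ and $4\eta\le1/40$. We call a rectangle $X\times Y$ *good* if $|X|=|Y|$ and it has a representation by unit vectors in which a proportion at most $\delta$ of the entries are $<\eta$.

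**Lemma 3.5.** *There is a number $K=\exp O(\sqrt{hr})$, depending only on $r$, such that every $W\subseteq V$ with $|W|\ge K$ contains sets $X,Y$ which form a good rectangle and satisfy $|X|\ge|W|/K$.*

**Proof:** We take $K\ge2r$ and divide $W$ into two sets whose sizes differ by at most one. Apply Theorem 2.2(i) to the vectors $v_q$ of the second set. On the first set, let $a_p$ be the normalization of $(Q^{-1})^{T}u_p$. The squares of the entries then have average $1/r$, so a proportion at least $\frac1{2r}$ of them are $\ge\frac1{2r}$. After changing the sign of all $a_p$ if necessary, a proportion at least $\frac1{4r}$ of the entries are $\ge(2r)^{-1/2}$.

Lemma 3.3, with error $1/r$, yields a subrectangle of density $\exp(-O(\sqrt r\ln r))$ whose mean is at least
$$\frac{1-1/r}{2\sqrt{2r}}-\frac1r\ge\frac1{10\sqrt r}.$$

Next we apply Lemma 3.4 for as long as the mean is less than $4\eta$. Each step increases the mean by at least $\gamma/r$, so the process stops. The sum of $1/Z$ over all steps but the last is at most $4\eta r/\gamma$. In the last step $1/Z\le r/\gamma$, because no mean exceeds $1$. Since $\ln(1/Z)\le1/Z$, the product of the densities is at least
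$$\frac\gamma r\,e^{-4\eta r/\gamma}=\exp(-O(\sqrt{hr})).$$

The mean is now at least $4\eta$, so a proportion at least $2\eta$ of the entries are $\ge2\eta$. Lemma 3.3 gives a further subrectangle in which a proportion at most $\delta$ of the entries are $<\eta$. Its density is
$$\exp\big(-O((h+\ln r)/\eta)\big)=\exp(-O(\sqrt{hr})).$$

Both sides of this rectangle have at least $|W|\exp(-O(\sqrt{hr}))$ elements. We make them equal by deleting from the larger side the elements with the most entries $<\eta$, which does not increase the proportion of such entries. Normalizing the vectors does not decrease any positive entry. ■

We now iterate the splitting and remove the errors.

**Proposition 3.6.** *There is a number $L=\exp O(r\ln r)$, depending only on $r$, with the following property. If $|V|\ge L$, then $V$ contains $2^h$ disjoint sets, each with at least $|V|/L$ elements, such that every directed cycle in their union lies in one of them.*

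**Proof:** Set $s=2^h$ and $L=4s\,r^{12r}(2K)^h$. By (3.4), $h\sqrt{hr}\le r\ln r$, so $L$ has the stated size.

*A random tree.* Let $|W|\ge2K$. By Lemma 3.5 we can extract from $W$ good rectangles $X_i\times Y_i$, with all sides disjoint and $|X_i|\ge|W|/(2K)$, until their sides cover at least half of $W$. Choose one of them with probability proportional to $|X_i|$, fix a representation showing that it is good, and call $X_i,Y_i$ the children of $W$. The $i$-th rectangle is chosen with probability at most $4|X_i|/|W|$.

Starting from $V$, repeat this independently in each child for $h$ generations. We obtain disjoint leaves $W_1,\dots,W_s$, each with at least $|V|/(2K)^h$ elements. Choose $p_a\in W_a$ uniformly and independently.

Fix a node $W$, and a prescribed branch of length $j$ from it to a leaf. By induction on $j$, the point chosen in that leaf equals a given element of $W$ with probability at most $4^j/|W|$.

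Consider two leaves, and condition on the choices down to the rectangle $X\times Y$ that separates them, say $W_a\subseteq X$ and $W_b\subseteq Y$. Then $p_a$ and $p_b$ are independent. Hence, in the representation of this rectangle,
$$M_{p_ap_b}\ge\eta \tag{3.5}$$
fails with probability at most $16^h\delta$. As there are fewer than $4^h/2$ pairs of leaves, (3.5) holds for all of them with probability at least $3/4$.

*Removal of the errors.* A leaf lies in one side of each of $h$ chosen rectangles. By Definition 3.2(i), the $h$ unit vectors attached to an element $p$ of the leaf are the normalizations of $R_1\xi_p,\dots,R_h\xi_p$. Here $\xi_p=(u_p,v_p)\in R^{2r}$, and the linear maps $R_j:R^{2r}\to R^r$ do not depend on $p$. Divide the leaf into classes according to the signs, in $\{-,0,+\}$, taken at $\xi_p$ by the linear forms
$$\xi\mapsto(R_j\xi)_i-\frac l{r^2}(R_j\xi)_{i'},\qquad j\le h,\quad i,i'\le r,\quad l\in\{-r^2,\dots,r^2\}.$$
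There are $F\le r^5$ forms. By the usual count of the faces of a hyperplane arrangement, the number of classes is at most $(2F+1)^{2r}\le r^{12r}$.

Let $p,p'$ be in one class, and set $z=R_j\xi_p$, $z'=R_j\xi_{p'}$. The forms with $l=0,\pm r^2$ show that $z$ and $z'$ have a coordinate of largest absolute value at the same index and with the same sign. The remaining forms show that $z/\|z\|_\infty$ and $z'/\|z'\|_\infty$ differ by at most $r^{-2}$ in each coordinate. Since projection onto the unit ball is nonexpansive,
$$\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le r^{-3/2}<\frac\eta2. \tag{3.6}$$

Let $B_a$ be the class of $p_a$. Given the tree, the probability that $|B_a|<|W_a|/(4s\,r^{12r})$ is at most $1/(4s)$. Hence there is an outcome for which (3.5) holds for all pairs of leaves and $|B_a|\ge|V|/L$ for all $a$. We fix such an outcome.

Consider a chosen rectangle $X\times Y$, and let $X'$ and $Y'$ be the unions of the sets $B_a$ contained in $X$ and in $Y$. By (3.5) and (3.6), all entries on $X'\times Y'$ are positive. If $\sigma=-1$, there is no arc from $X'$ to $Y'$. If $\sigma=1$, all arcs from $X'$ to $Y'$ are present, so there is none from $Y'$ to $X'$. In either case, no cycle in $X'\cup Y'$ meets both sets. Descending from the root, we conclude that a cycle in $\bigcup_aB_a$ lies in a single $B_a$. ■

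**Proof of Theorem 3.1:** By Proposition 3.6 and induction on $j$, if $|V|\ge L^j$ then $V$ has a subset of at least $2^{hj}$ elements without directed cycles. Taking $j=\lfloor\ln|V|/\ln L\rfloor$, we obtain such a subset with at least
$$2^{-h}|V|^{h\ln2/\ln L}$$
elements. The exponent is at least an absolute positive constant times $r^{-2/3}(\ln r)^{-1/3}$. Since $r$ is the larger of $d+1$ and an absolute constant, the theorem follows. ■

## 4. Operators without large cyclically or properly quasimonotone parts

Let $n$ be even. For $z,z'\in R^n$ we set
$$Jz=(-z_2,z_1,\dots,-z_n,z_{n-1}),\qquad\omega(z,z')=\langle Jz,z'\rangle .$$
The form $\omega$ is skew-symmetric. If it vanishes on no pair of distinct points of a set, the rule "$z\to z'$ when $\omega(z,z')>0$" makes this set a tournament. A subset without cycles is called *transitive*. A nontransitive subset always contains a cycle of length three.

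We first construct an exponentially large tournament whose transitive subsets have at most $\exp O(n^{1/3})$ elements. For a probability measure $\mu$ on $\{-1,1\}^n$, let $\bar\mu$ be its barycenter and $D(\mu)=n\ln2-H(\mu)$, where $H$ is the entropy. The following one-sided estimate is related to the anticoncentration theorem of Chakrabarti and Regev [3].

**Lemma 4.1.** *Let $\mu,\nu$ be probability measures on $\{-1,1\}^n$, and let $\delta$ be the $\mu\times\nu$-measure of $\{(x,y):\langle x,y\rangle<0\}$. For $0<\rho\le1/4$,*
$$\langle\bar\mu,\bar\nu\rangle\ge\rho\big(n-3D(\mu)-3D(\nu)\big)-n\,e^{\rho^2n/2}\sqrt\delta. \tag{4.1}$$

**Proof:** Let $E$ denote expectation under $\mu\times\nu$, and $E_i$ the conditional expectation given the first $i-1$ coordinates of both $x$ and $y$. Set
$$a_i=E_ix_i,\qquad b_i=E_iy_i,\qquad\xi_i=x_i-a_i,\qquad\zeta_i=y_i-b_i .$$
Thus $a_i$ depends only on $x$, and $b_i$ only on $y$. Given the preceding coordinates, $\xi_i$ and $\zeta_i$ are independent and centered, with variances $1-a_i^2$ and $1-b_i^2$. The chain rule for entropy and Pinsker's inequality give
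$$\sum_iEa_i^2\le2D(\mu),\qquad\sum_iEb_i^2\le2D(\nu). \tag{4.2}$$

The function $Z=\prod_i(1-\rho\xi_i\zeta_i)$ is nonnegative. Successive conditioning gives $EZ^2\le(1+\rho^2)^n$. For fixed $x$ the $\nu$-integral of $Z$ is $1$, and similarly for fixed $y$. So $Z$ is the density of a probability measure with marginals $\mu$ and $\nu$, whose expectation we denote by $E'$. By the Cauchy-Schwarz inequality,
$$E'\langle x,y\rangle\ge-n\,e^{\rho^2n/2}\sqrt\delta. \tag{4.3}$$

Under the new measure, the conditional law of $(x_i,y_i)$ given the preceding coordinates is the old one multiplied by $1-\rho\xi_i\zeta_i$. Its two marginals are unchanged, and
$$E'x_iy_i=E'\big[a_ib_i-\rho(1-a_i^2)(1-b_i^2)\big]\le E'a_ib_i-\rho+\rho(Ea_i^2+Eb_i^2). \tag{4.4}$$

Let $f$ be a function of $x$ and $g$ a function of $y$. Let $f_j,g_j$ be their martingale differences under $\mu\times\nu$, as the coordinates are revealed. These remain martingale differences under the new measure. Since $(E_jf_j\xi_j)^2\le E_jf_j^2$, and similarly for $g_j$, we get
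$$E'fg-Ef\,Eg=\sum_jE'f_jg_j=-\rho\sum_jE'\big[E_j(f_j\xi_j)\,E_j(g_j\zeta_j)\big]\le\frac\rho2(Ef^2+Eg^2).$$
Apply this with $f=a_i$ and $g=b_i$, substitute in (4.4), and sum over $i$. In view of (4.2),
$$E'\langle x,y\rangle\le\langle\bar\mu,\bar\nu\rangle-\rho n+3\rho\big(D(\mu)+D(\nu)\big).$$
Together with (4.3), this proves (4.1). ■

The next proof uses the conditioning argument of Raghavendra and Tan [11]. It also uses the fact that an order on $s$ points can be represented by unit vectors only with margin $O(1/\ln s)$; see [6].

**Proposition 4.2.** *Let $n\ge64$ be even. There are $\lfloor e^{n/24}\rfloor$ points of $R^n$ on which $\omega$ defines a tournament whose transitive subsets have at most $\exp(33n^{1/3})$ elements.*

**Proof:** Set $\rho=n^{-1/3}$, $s=\lceil\exp(8n^{1/3})\rceil$ and $k=2s^4$. Then $k\le\exp(33n^{1/3})$. Let $P$ be the probability that $k$ independent uniform points $x_1,\dots,x_k$ of $\{-1,1\}^n$ satisfy
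$$\omega(x_i,x_j)\ge0\quad\text{for all }i<j. \tag{4.5}$$
We claim that $P<e^{-nk/24}$.

Assume the contrary, and let $(x_1,\dots,x_k)$ be uniformly distributed among the sequences satisfying (4.5). Let $(i_1,\dots,i_k)$ be an independent uniform permutation. Denote by $\Theta_t$ this permutation together with $x_{i_1},\dots,x_{i_t}$, and set
$$D_t=n\ln2-H(x_{i_{t+1}}\mid\Theta_t)\ge0 .$$
By the chain rule, $\sum_{t=0}^{k-1}D_t=-\ln P\le nk/24$. By the symmetry of the permutation, $D_{t+1}-D_t$ is the conditional mutual information of $x_{i_{t+1}}$ and $x_{i_{t+2}}$ given $\Theta_t$. Hence $D_t$ is nondecreasing and $D_{k/2}\le n/12$. We may therefore fix $t<k/2$ with
$$D_t\le\frac n{12},\qquad D_{t+1}-D_t\le\frac nk. \tag{4.6}$$

Let $j_1<\dots<j_s$ be the indices $i_{t+1},\dots,i_{t+s}$ in increasing order, and let $\mu_a$ be the conditional law of $x_{j_a}$ given $\Theta_t$. For $a<b$, let $\delta_{ab}$ be the $\mu_a\times\mu_b$-measure of $\{\omega<0\}$. The conditional joint law of $(x_{j_a},x_{j_b})$ gives this set measure zero. Its relative entropy with respect to $\mu_a\times\mu_b$ is therefore at least $-\ln(1-\delta_{ab})\ge\delta_{ab}$. Sorting the indices does not change the sum of the entropies or of the mutual informations, so (4.6) yields
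$$E\sum_aD(\mu_a)\le\frac{sn}{12},\qquad E\sum_{a<b}\delta_{ab}\le\frac{s^2n}k. \tag{4.7}$$
In particular, $E\sum_{a<b}\sqrt{\delta_{ab}}\le s^2\sqrt{n/k}$.

Since $J$ permutes the cube, Lemma 4.1 applies to the image of $\mu_a$ under $J$ and to $\mu_b$. Divide the resulting inequality by $b-a$, sum over $a<b$, and take expectations. With $\Lambda=1+\frac12+\dots+\frac1s$, we have $\sum_{a<b}\frac1{b-a}=s(\Lambda-1)$, and $\sum_{b\ne a}\frac1{|b-a|}\le2\Lambda$ for each $a$. Using (4.7), we obtain
$$\frac1{sn}\,E\sum_{a<b}\frac{\omega(\bar\mu_a,\bar\mu_b)}{b-a}\ge\rho\Big(\frac\Lambda2-1\Big)-e^{\rho^2n/2}\,s\sqrt{n/k}. \tag{4.8}$$
Here $\rho\Lambda\ge8$, $\rho\le1/4$ and $e^{\rho^2n/2}\sqrt n\le s$. So the right side exceeds $2$. On the other hand, $\omega$ is skew-symmetric and $\|\bar\mu_a\|^2\le n$. By Theorem 2.2(ii), the left side of (4.8) is at most $\pi/2$. This contradiction proves the claim.

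Now draw $\lfloor e^{n/24}\rfloor$ independent uniform points of the cube. By the claim, the expected number of sequences of $k$ distinct indices whose points satisfy (4.5) is less than $1$. Fix an outcome with no such sequence. Perturb the points so that the nonzero values of $\omega$ keep their signs and $\omega$ vanishes on no pair of distinct indices. A transitive set of $k$ perturbed points, suitably ordered, would give (4.5) for the original points. ■

We next substitute a tournament into itself repeatedly, at the cost of one additional dimension in total. For $x=(z,t)$ and $x'=(z',t')$ in $R^n\times R$, set
$$F(x)=(Jz,1),\qquad\Omega(x,x')=\langle F(x),x'-x\rangle=\omega(z,z')+t'-t .$$
The function $\Omega$ is skew-symmetric, so the affine map $F$ is monotone.

**Proposition 4.3.** *Suppose that $\omega$ defines a tournament on $z_1,\dots,z_m\in R^n$ whose transitive subsets have at most $k<m$ elements. Then there are a compact set $C\subseteq R^{n+1}$ and $\tau>0$ such that*
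$$0<\tau\|z-z'\|^2<|\Omega(x,x')|\quad\text{for all distinct }x,x'\in C. \tag{4.9}$$
*The tournament defined on $C$ by $\Omega$ has the following properties:*

*(i) for every $j$, it contains a set of $m^j$ points whose transitive subsets have at most $k^j$ elements;*

*(ii) it is not a countable union of transitive sets.*

**Proof:** For $\varepsilon>0$ define
$$S_i(z,t)=\big(z_i+\varepsilon z,\ \varepsilon^2t-\varepsilon\,\omega(z_i,z)\big).$$
Direct substitution shows that applying $S_i$ to both points multiplies both $\Omega(x,x')$ and $\|z-z'\|^2$ by $\varepsilon^2$.

Let $B$ be a closed ball containing all $(z_i,0)$ in its interior. For small $\varepsilon$, each $S_i$ is a contraction of $B$ into itself. Moreover, if $i\ne l$, $x\in S_i(B)$ and $x'\in S_l(B)$, then $z\ne z'$ and $\Omega(x,x')$ has the sign of $\omega(z_i,z_l)$. By compactness, (4.9) holds for all such pairs with one $\tau>0$.

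Let $C\subseteq B$ be the nonempty compact set with $C=\bigcup_iS_i(C)$. Two distinct points of $C$ are the images of such a pair under a common, possibly empty, composition of the $S_i$. This proves (4.9).

(i) Let $C_0$ consist of one point of $C$, and set $C_{j+1}=\bigcup_iS_i(C_j)$. A transitive subset of $C_{j+1}$ meets at most $k$ of the $m$ copies of $C_j$, and is transitive in each. The assertion follows by induction.

(ii) Suppose that countably many sets cover $C$. By Baire's theorem, one of them is dense in $S(C)$ for some finite composition $S$ of the $S_i$. It meets each of the relatively open sets $SS_i(C)$. Hence it contains a copy of the original tournament, which is not transitive. ■

**Theorem 4.4.** *There is an absolute constant $c'$ with the following property. For each $d\ge3$ there exist $K_d$ and*
$$\beta_d\le\min\Big\{\frac{\ln2}{\ln3},\ \frac{c'}{d^{2/3}}\Big\}$$
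*such that, for every $N$, there are operators $T^+,T^-$ on $R^d$, with $N$ elements each, satisfying:*

*(i) $T^+$ is a restriction of a strongly monotone affine map, and $cq(T^+)\le K_dN^{\beta_d}$;*

*(ii) $T^-$ is a pseudomonotone restriction of an affine map, and $pq(T^-)\le K_dN^{\beta_d}$.*

**Proof:** Start with a tournament as in Proposition 4.3, where $n+1\le d$. If $n+1<d$, we complete points and values of maps by zeros. Let $j$ be the least integer with $N\le m^j$. By Proposition 4.3(i), there is a set $C'\subseteq C$ of $N$ points whose transitive subsets have at most
$$k^j\le kN^{\ln k/\ln m}$$
elements.

(i) For small $\varepsilon>0$, the strongly monotone map $x\mapsto F(x)+\varepsilon x$ defines the same arcs on the finite set $C'$ as $F$ does. Let $T^+$ be its restriction to $C'$. Then $cq(T^+)\le k^j$.

(ii) To each $x=(z,t)\in C$ associate the pair
$$\hat x=\big((z,\ t+\tau\|z\|^2),\ (Jz-2\tau z,\ 1)\big).$$
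These pairs lie in the graph of an affine map, and
$$A(\hat x,\hat x')=\Omega(x,x')+\tau\|z-z'\|^2. \tag{4.10}$$
By (4.9), $A(\hat x,\hat x')$ has the sign of $\Omega(x,x')$. Thus $\hat C=\{\hat x:x\in C\}$ is pseudomonotone.

We show that every cycle $p_1\to p_2\to p_3\to p_1$ in $\hat C$ violates proper quasimonotonicity. Write $p_i=(y_i,y_i^*)$ and $f_i=A(p_i,p_{i+1})>0$, with indices modulo $3$. Set $f=f_1+f_2+f_3$ and $y=f^{-1}\sum_if_{i+1}y_i$. Then
$$f\,\langle y_i^*,y-y_i\rangle=f_{i-1}f_i+f_iA(p_i,p_{i-1})=f_i\big(A(p_{i-1},p_i)+A(p_i,p_{i-1})\big).$$
By (4.9) and (4.10), this is positive for $i=1,2,3$. So every properly quasimonotone part of $\hat C$ is transitive. For $T^-=\{\hat x:x\in C'\}$ we obtain $pq(T^-)\le k^j$.

It remains to choose the initial tournament. Three unit vectors of $R^2$ at mutual angles $2\pi/3$ give $m=3$ and $k=2$, for every $d\ge3$. For large $d$, Proposition 4.2, with the largest even $n\le d-1$, gives $\ln k/\ln m=O(d^{-2/3})$. We take the better of the two choices, and enlarge $c'$ to cover the finitely many remaining dimensions. ■

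Combining the proof of (ii) with Proposition 4.3(ii) for $n=2$, we see that Proposition 2.1 has no analogue in $R^3$, even with countably many parts.

**Corollary 4.5.** *The monotone map $F(a,b,t)=(-b,a,1)$ on $R^3$ is not a countable union of cyclically quasimonotone operators. There is also a pseudomonotone operator on $R^3$, with compact graph, which is not a countable union of properly quasimonotone operators.*

The domain of the second operator is necessarily nonconvex, by [4, Proposition 4.4(i)]. Thus the convexity assumption of that proposition cannot be removed even at the price of a countable decomposition.

By (2.1) and Theorems 3.1 and 4.4, the least values of $cq(T)$ and of $pq(T)$, over quasimonotone operators on $R^d$ with $N$ elements, both lie between
$$\kappa_d\,N^{c\,d^{-2/3}(\ln d)^{-1/3}}\qquad\text{and}\qquad K_d\,N^{c'd^{-2/3}}\qquad(d\ge3).$$
We do not know whether the factor $(\ln d)^{-1/3}$ can be removed. Nor do we know the exact exponent in any fixed dimension $d\ge3$.

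Finally, consider $N$ observations of distinct bundles $x_i$ of $d\ge3$ goods, bought at positive prices $\pi_i$. For $i\ne j$, draw an arc $i\to j$ when $\langle\pi_i,x_j\rangle\le\langle\pi_i,x_i\rangle$. The weak axiom excludes cycles of length two, and the strong axiom excludes all cycles. Since (3.1) holds for the numbers $\langle\pi_i,x_i-x_j\rangle+\varepsilon$ with small $\varepsilon>0$, the argument of section 3 applies under the weak axiom. Conversely, the values of $F$ on the finite set $C'$ lie in an open half-space. After a change of basis and a translation, their negatives are positive prices and the points of $C'$ are positive bundles. Hence the two bounds displayed above also hold for the number of observations that can always be retained, from data obeying the weak axiom, so as to satisfy the strong axiom.
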